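\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed,enumitem,hyperref}
\usepackage[margin=0.8in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\inbox}[2]{\begin{framed}\begin{#1}\normalfont #2\end{#1}\end{framed}}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\HALT}{\mathsf{HALT}}
\newcommand{\uxi}{\underline{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Forecasting Personalised Cultural Markets is Undecidable\\ for Feedback Exponents above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

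\begin{abstract}
Hits in cultural markets are hard to foresee, and the usual explanation is that social influence amplifies luck. We exhibit a second obstacle, which remains when all preferences are known and luck plays almost no role. The setting is the stochastic trial-offer market of Zhu, Cheung and Xie, with finitely many user types, fixed visibilities and qualities, and a popularity signal raised to a rational power $r$.

For every $r>1/2$ we construct a family of markets with 14 items. Started from one purchase per item, each converges with probability at least $0.99$ to a particular equilibrium in which one item holds at least $99\%$ of the market, yet no algorithm can name that item from the market's parameters. When $r=1$, all visibilities and qualities can be taken in $[0.99,1]$. In particular, for $r>1/2$ there is no computable bound on the time to equilibrium. The threshold is exact: if $r\le 1/2$ and all visibilities are positive, the market converges almost surely to a computable limit, which can be approximated in polynomial time if $r<1/2$.

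The undecidable instances are finely tuned, and we do not bound their number of user types. With a growing number of items and prescribed initial counts, deciding which of two items ends ahead is PSPACE-hard for $r>1/2$ even under small constant relative errors in all parameters. Both hardness results rest on a theorem that, for $r>1/2$, market shares can approximately follow any smooth vector field on a bounded region.
\end{abstract}

\section{Introduction}

Music, video and news platforms show users what others have chosen, and the choices that follow change what is shown next. Everyone involved would like to know where this loop leads. A producer wants to know whether a release will become a hit. A platform wants to know whether its market will settle, and how soon. A regulator wants to assess these outcomes before they occur.

The \textsc{MusicLab} experiment~\cite{SDW} showed that such forecasts are difficult, since the same songs fared very differently in independent copies of one market. Theory has since found conditions under which early luck washes out. In a trial-offer (T-O) market~\cite{Krumme}, a user samples an item under social influence and then buys it or not according to its quality. Maldonado et al.~\cite{Mald} proved that when users are identical and popularity enters with an exponent $r<1$, the shares converge almost surely to a deterministic equilibrium. Zhu, Cheung and Xie~\cite{ZCX} explained this by mirror descent. They extended it to users who differ only in what they tend to try, or only in what they like after trying. They left open the general heterogeneous market and the rate of convergence.

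On a personalised platform, users differ in both respects. Suppose that we know all their preferences exactly. Suppose also that the market reaches the same equilibrium in 99 out of 100 independent worlds. Can we compute that equilibrium?

\subsection*{Our contributions}

The answer is no for every rational $r>1/2$. We show that a T-O market with 14 items can run an arbitrary counter program, in spite of its sampling noise, and report whether the program halts by making one of two items a hit. This holds in the model of~\cite{ZCX} without modification, from one initial purchase per item. For the linear signal $r=1$, arbitrarily small differences between users are enough.

This limits what any answer to the two open questions can look like. For $r>1/2$, no algorithm separates the markets that converge with probability at least $0.99$ from those that converge with probability at most $0.01$. The former admit no computable bound on their convergence time. In contrast, a contraction argument makes forecasting decidable for $r\le1/2$ when visibilities are positive, and polynomial-time for $r<1/2$.

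The undecidable markets need exact symmetries, many user types and very long horizons. We therefore add a result that needs no fine tuning. For $r>1/2$, with many items and prescribed initial counts, comparing two items is PSPACE-hard even when all parameters may be wrong by a small constant factor.

Both results come from an approximation theorem. When $r>1/2$, a suitable population leaves the relative popularity within each of several pairs of items without any drift, so each pair stores a real number. Small changes to this population move the stored numbers along any prescribed vector field.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:analysis} explains the construction. Complete proofs are in the appendices.

\subsection*{Related work}

The closest work is~\cite{ZCX}. Berbeglia et al.~\cite{BBV} study T-O markets with several consumer classes and a linear signal, and Zhu et al.~\cite{ZCX2} find potential functions for markets in which creators also adapt. Reinforced processes without a potential are known to be capable of cycling~\cite{Pemantle}. Our argument for $r\le1/2$ is of a standard kind; Couzini\'e and Hirsch~\cite{CH} use a similar one for urn networks with exponent below $1/2$.

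Our approximation theorem is in the spirit of the Sonnenschein--Mantel--Debreu theorem~\cite{Debreu} and of Smale's construction for competing species~\cite{Smale}. Undecidability is known for many deterministic systems, including piecewise-constant flows~\cite{AMP}, Skorokhod problems~\cite{GK}, replicator dynamics~\cite{AFP}, and the stability of polynomial vector fields~\cite{Korda,SLL}. These results do not apply to T-O markets, which are discrete and noisy and have a restricted drift. Indeed,~\cite{AFP} leaves open the discrete-time version of its theorem, and persistent noise often destroys universal computation~\cite{BGR}. Stochastic chemical networks do compute with small error~\cite{SCWB}, but they can decrease counts and respond to single molecules. In our markets, counts only grow and users see only a smooth function of the shares.

We borrow several ideas. Storing counters in coordinates that move at constant speeds goes back to~\cite{AMP}. Realising a graph by robust heteroclinic connections follows Ashwin and Postlethwaite~\cite{AP}. The clocked simulation in the PSPACE reduction is due to Branicky~\cite{Branicky}. We also use Dirichlet averages~\cite{Carlson}, the continuous-time embedding of urns~\cite{AK}, and standard ideas from stochastic approximation~\cite{Benaim}.

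\section{Model: Forecasting a Trial-Offer Market}\label{sec:model}

\subsection{Stochastic Trial-Offer Market}

We follow~\cite{ZCX}. There are $N$ items and finitely many user types. Type $i$ has population fraction $w_i>0$. For this type, item $j$ has \emph{visibility} $v_{ij}\ge0$ and \emph{quality} $q_{ij}\in[0,1]$. All types share a fixed rational \emph{feedback exponent} $r>0$, and all parameters of a market are rational. Every type sees some item, and every item has $v_{ij}q_{ij}>0$ for some $i$. A market is \emph{fully visible} if all $v_{ij}>0$.

Given market shares $\phi$, an arriving user of type $i$ tries item $j$ with probability proportional to $v_{ij}\phi_j^r$, and then buys it with probability $q_{ij}$. The next purchase is therefore of item $j$ with probability
\[
p_j(\phi)=\frac{y_j(\phi)}{\sum_k y_k(\phi)},\qquad\text{where}\quad
y_j(\phi)=\sum_i w_iq_{ij}\frac{v_{ij}\phi_j^r}{\sum_k v_{ik}\phi_k^r}.
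\]
Scaling all $w_i$ does not change $p$, so our constructions use unnormalised weights.

Time $t$ counts all purchases, including the initial ones. The counts are $d^t_j\ge1$ and the shares are $\phi^t=d^t/t$. The \emph{cold start} is $d^N=\one$. The shares obey
\begin{equation}\label{eq:rma}
\phi^{t+1}=\phi^t+\frac1{t+1}\left(p(\phi^t)-\phi^t+U^{t+1}\right),
\end{equation}
where the $U^t$ are martingale differences with entries in $[-1,1]$.

\subsection{Equilibria and Forecasts}

A \emph{trial-offer market equilibrium} (TOME) is a share vector with $p(\phi)=\phi$. We ask for a forecast only in very favourable cases.

\inbox{definition}{The problem \textsc{Forecast} takes as input a fully visible market. It is promised that there are a TOME $\phi^*$ and an item $j$ such that $\phi^*_j\ge0.99$ and, from the cold start, $\Pr[\phi^t\to\phi^*]\ge0.99$. The task is to output $j$.}

A \emph{two-counter program} is a finite list of instructions. Each one increments a counter, or tests a counter and decrements it if it is positive, or halts. The next instruction may depend on the outcome of a test. By Minsky~\cite{Minsky}, there is a program for which
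\[
\HALT=\{n\in\mathbb N:\text{the program halts from counter values }(n,0)\}
\]
is undecidable. We fix such a program, whose first instruction is not the halting one.

\subsection{The Deterministic Dynamic in Logarithmic Coordinates}

Let $\Pi$ be the orthogonal projection onto $H=\{u\in\rr^N:\sum_ju_j=0\}$, and put $u=\Pi\log\phi$. Define
\begin{equation}\label{eq:Y}
Y_j(u):=e^{-u_j}y_j=\sum_iw_iq_{ij}v_{ij}\,\chi_{j,v_i}(u),\qquad
\chi_{j,v}(u):=\frac{e^{(r-1)u_j}}{\sum_kv_ke^{ru_k}}.
\end{equation}
The mean dynamic $\dot\phi=p(\phi)-\phi$ becomes
\begin{equation}\label{eq:mean}
\dot u=\omega(u)F(u),\qquad F:=\Pi Y,\qquad \omega:=\frac{\sum_je^{u_j}}{\sum_je^{u_j}Y_j}>0 .
\end{equation}
The interior TOMEs are the zeros of the \emph{drift} $F$.

When $N=2g$, we group the items into $g$ \emph{genres} $\{k+,k-\}$ and write $u_{k\pm}=\mu_k\pm x_k$, with $\sum_k\mu_k=0$. Thus $x_k$ compares the two items of genre $k$, and $\mu_k$ measures the size of the genre. We use $(x,\mu)$ as coordinates on $H$.

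\section{Results}\label{sec:results}

\subsection{Forecasting is undecidable above one half}

\inbox{theorem}{\label{thm:main}
Let $r>1/2$ and $\varepsilon\in(0,1/2)$ be rational. There are interior share vectors $\phi^A,\phi^B$ on 14 items, which give share at least $1-\varepsilon$ to two different items $A$ and $B$ respectively, with the following properties. Put $\phi^{(n)}=\phi^B$ if $n\in\HALT$, and $\phi^{(n)}=\phi^A$ otherwise.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An algorithm maps each $n$ to a fully visible market which has $\phi^A$ and $\phi^B$ as TOMEs and which, from the cold start, satisfies $\Pr[\phi^t\to\phi^{(n)}]\ge1-\varepsilon$.
\item There are a single fully visible market with these TOMEs, and an algorithm that maps each $n$ to initial counts from which $\Pr[\phi^t\to\phi^{(n)}]\ge1-\varepsilon$.
\item If $r=1$, the markets in (a) and (b) can be chosen with all $v_{ij},q_{ij}\in(1-\varepsilon,1)$.
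\end{enumerate}
In particular, \textsc{Forecast} is undecidable.}

So a market can be stable, and nearly free of luck, without being predictable. For $1/2<r<1$ both kinds of heterogeneity are needed, because with either one alone there is a unique interior TOME and it is the almost sure limit~\cite[Theorem 3.7]{ZCX}.

\inbox{corollary}{\label{cor}
Let $r>1/2$ be rational. Consider fully visible markets with 14 items, from the cold start.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item No algorithm computes, for every market satisfying the promise of \textsc{Forecast}, a time $T$ with $\Pr[\|\phi^T-\phi^*\|_\infty\le0.1]\ge2/3$.
\item No algorithm distinguishes the markets whose shares converge with probability at least $0.99$ from those whose shares converge with probability at most $0.01$.
\item There are a market and a TOME such that the probability of converging to that TOME is not a computable real number.
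\end{enumerate}}

\subsection{The threshold is exact}

\inbox{prop}{\label{prop:easy}
Suppose that $r<1/2$, or that $r=1/2$ and the market is fully visible. Then there is a unique interior TOME $\phi^*$, and $\phi^t\to\phi^*$ almost surely from any positive counts. An algorithm computes $\phi^*$ to relative error $2^{-b}$. For fixed $r<1/2$, it takes time polynomial in $b$ and the size of the market.}

Hence \textsc{Forecast} is decidable if and only if $r\le1/2$.

\subsection{Hardness survives errors in the data}

Call a market a \emph{$\gamma$-perturbation} of another if corresponding parameters $w_i,v_{ij},q_{ij}$ differ by factors in $[1-\gamma,1+\gamma]$.

\inbox{theorem}{\label{thm:pspace}
For each rational $r>1/2$ there is $\gamma>0$ such that the following problem is PSPACE-hard. The input is a market, with any number of items and with zero visibilities allowed, together with initial counts in unary and two items. It is promised that one of the two items has this property: in every $\gamma$-perturbation, with probability at least $0.99$, its share is at least twice that of the other at all sufficiently large times. The task is to name that item.}

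For $r<1/2$, Proposition~\ref{prop:easy} solves the same problem in polynomial time.

\subsection{Markets approximate every vector field}

When $r>1/2$, we can fix a rational $\kappa$ with $\max\{1/2,\,2-2r\}<\kappa<1$. Define a \emph{reference} function and its drift by
\begin{equation}\label{eq:ref}
Y^0_{k\pm}=e^{-\kappa\mu_k},\qquad F^0=\Pi Y^0=(0,G(\mu)),\qquad G_k(\mu)=e^{-\kappa\mu_k}-\frac1g\sum_le^{-\kappa\mu_l}.
\end{equation}
This drift leaves $x$ unchanged. It pulls $\mu$ to $0$, since $\ip{\mu}{G(\mu)}=\sum_k\mu_k(e^{-\kappa\mu_k}-1)<0$ for $\mu\neq0$.

\inbox{theorem}{\label{thm:approx}
Let $r>1/2$ be rational, let $Z:H\to H$ be smooth, let $K\subset H$ be a closed ball about $0$, and let $\ell\in\mathbb N$. There are fully visible markets $\calM_\delta$ on the $2g$ items, indexed by small rational $\delta>0$, whose functions \eqref{eq:Y} satisfy
\[
\|Y-Y^0-\delta Z\|_{C^\ell(K)}=o(\delta)\qquad\text{as }\delta\to0 .
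\]}

Up to a change of time, $x$ can thus be made to follow any smooth field on a bounded subset of $\rr^g$, to any accuracy.

\section{Analysis}\label{sec:analysis}

Approximation alone does not give Theorem~\ref{thm:main}. A computation of unbounded length needs unbounded memory, and this memory must survive both approximation error and noise. We store it in the tiny differences between nearly tied items. Symmetry protects these differences from approximation error. They escape the noise because the influence of future noise decays like a fixed power of $t$, while the differences can be made to shrink more slowly than that.

\subsection{A Counter Machine in a Vector Field}

Write points of $\rr^7$ as $(c,\xi)$, with $c\in\rr^2$ and $\xi=(\xi_0,\dots,\xi_4)$. The position $c$ records the state of the machine. The \emph{levels} $L_k=-\log|\xi_k|$ are its registers. We set $\rho=\xi_4$ and $\uxi=\min\{1,|\xi_0|,\dots,|\xi_4|\}$. A field is \emph{symmetric} if it commutes with every reflection $\xi_k\mapsto-\xi_k$. A \emph{box} is a product of compact intervals that is invariant under these reflections.

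Appendix~\ref{app:machine} compiles the program into states $1,\dots,\sigma_h$, where $\sigma_h$ is the halting state. For a parameter $M\ge10$, put
\[
c^\sigma=(10\sigma,0),\qquad P_\sigma=(c^\sigma,0),\qquad P_\infty=(c^{\sigma_h},M\e_4).
\]
An auxiliary vector $\nu$ will carry the genre sizes, and we identify a point $P$ with $(P,0)$. The next definition lists the errors that the machine has to tolerate.

\inbox{definition}{\label{def:run}
Let $V$ be a smooth field on $\rr^7$, let $\calW$ be a box, and put $\calW^+=\calW\times\{|\nu|\le1\}$. An \emph{$\eta$-run} of $V$ in $\calW$ is a locally Lipschitz curve $z=(c,\xi,\nu)$ with $\rho>0$ and $\uxi>0$, defined for all $s\ge0$ or until it meets $\partial\calW^+$, such that
\[
\dot z=\big(V(c,\xi),\,b(s)\big)+R(z)+f(s)\quad\text{almost everywhere, where}
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\ip{\nu}{b}\le-|\nu|^2$;
\item $R$ and its first two derivatives have norm at most $\eta$ on $\calW^+$, $R$ is tangent to every hyperplane $\xi_k=0$, $R$ and its derivative vanish at every $P_\sigma$, and $R(P_\infty)=0$;
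\item $\int|f|/\uxi\;ds\le\eta$.
\end{enumerate}}

\inbox{prop}{\label{prop:machine}
There are a smooth symmetric field $X$, a box $\calW_0\subset\{c_1\ge8\}$, a number $\eta_0>0$, and explicit open sets $\Sigma_n\subset\calW_0$ with the following property. An $\eta_0$-run of $X$ in $\calW_0$ that starts in $\Sigma_n^+:=\Sigma_n\times\{|\nu|<0.3\}$ never meets $\partial\calW_0^+$. It converges to $P_\infty$ if $n\in\HALT$, and it has $\rho\to0$ otherwise.}

\subsection{From Vector Fields to Stochastic Markets}

Take $g=7$ genres. With $\zeta=(c_1,c_2,\xi_0,\dots,\xi_3)$, we use $z$ as a coordinate on the shares with $x_1<M$ through
\begin{equation}\label{eq:chart}
x_1=M-\rho,\qquad (x_2,\dots,x_7)=\rho\,\zeta,\qquad \mu=\rho\,\nu .
\end{equation}
This map collapses $\{\rho=0\}$ to one point $u^A$, at which $x_1=M$ and all other coordinates vanish. A computation that never ends therefore appears in the market as convergence to $u^A$. The image $u^B$ of $P_\infty$ has $x_2=10\sigma_hM$ and all other coordinates zero. Let $\phi^A,\phi^B$ be the corresponding shares. They give at least $1-13e^{-M}$ to the items $A=1+$ and $B=2+$ respectively. We take $M$ with $e^M$ and $e^{rM}$ rational; such $M$ can be arbitrarily large.

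A \emph{model} is a field
\[
V=V'-(\rho/M)^3\,V'(P_\infty),
\]
where $V'$ is a symmetric polynomial field with rational coefficients that has the same value and derivative as $X$ at every $P_\sigma$.

\inbox{prop}{\label{prop:market}
Let $V$ be a model, $\calW$ a box and $\eta\in(0,1/2)$. For every large enough ball $K$ there are fully visible markets $\calM_\delta$, with TOMEs $\phi^A,\phi^B$ and with $Y\to Y^0$ uniformly on $K$, such that the following holds for all small $\delta$, simultaneously for all $\beta\in(0,1)$.

Suppose that at a time $t_0\ge C(\eta\beta^2)^{-3}$ the shares have coordinates $z^0\in\calW^+$, with $\uxi\ge\beta$ and at distance at least $\beta$ from $\partial\calW^+$. Then, with probability at least $1-\eta$, there is an $\eta$-run of $V$ in $\calW$ with $|z(0)-z^0|\le\eta\beta$ whose shares, unless it meets $\partial\calW^+$, have the same limit points as $\phi^t$. The constant $C$ does not depend on $K$, $\delta$ or $\beta$.}

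\subsection{The Cold Start}

For small $\delta$, the first $t_0$ purchases are nearly distributed as in the \emph{reference urn}, which picks item $j$ with probability proportional to $d_jY^0_j$.

\inbox{lemma}{\label{lem:urn}
In the reference urn from the cold start, $u^t$ almost surely converges to a point of $H$ at which all $x_k\ne0$.}

So early luck is confined, with high probability, to a known compact set. We modify $X$ away from the machine so that it carries this whole set into $\Sigma_n$. This is where the input $n$ is written into the users' preferences.

\section{Conclusion}

In trial-offer markets with heterogeneous users, the square-root signal separates computable outcomes from uncomputable ones. Above it, convergence theorems and rates must use additional structure, as the mirror descent results of~\cite{ZCX} do.

Our results concern the worst case, and they do not say that typical markets behave in this way. Several questions remain. We do not know whether forecasting is undecidable for a small number of user types, or decidable for almost all parameters. Corollary~\ref{cor}(ii) also leaves open whether convergence with probability exactly one is decidable.

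\newpage
\appendix

\section{Approximation by Markets}\label{app:approx}

This appendix and Appendix~\ref{app:stoch} treat two settings together. The second gives Theorem~\ref{thm:main}(c).
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item Here $r>1/2$, a type is \emph{allowed} if all its visibilities are positive, and $Y^0$ is given by \eqref{eq:ref}.
\item Here $r=1$, and a type is allowed if $v,q\in(1-\varepsilon,1)^N$. Put $a=1-\varepsilon/2$. Take a closed ball $\mathcal B$ of rational radius about $a\one$ on which all $v_j$ and $a^2/v_j$ lie in $(1-\varepsilon,1)$. Set $Y^0_j=a^2\int_{\mathcal B}\chi_{j,v}\,dv$. This does not depend on $j$, so $F^0=0$, and we put $G=0$.
\end{enumerate}
In both settings $Y^0$ is smooth and positive, it commutes with swapping the two items of any genre, and $\ip{\mu}{G(\mu)}\le0$.

\inbox{lemma}{\label{lem:exact}
In either setting, Theorem~\ref{thm:approx} holds using only allowed types. Write $E=(F-F^0)/\delta-Z$, so that $E\to0$ in $C^\ell(K)$.

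Suppose also that $Z$ commutes with the swaps in some set of genres. Fix finitely many points of $K$ that are invariant under these swaps, have $\mu=0$, and have all $e^{u_j},e^{ru_j}$ rational. For each point, fix an order at most $\ell$ up to which the derivatives of $Z$ there are rational. Then we can arrange that $E$ commutes with the swaps, and that its derivatives at these points vanish up to these orders. Order zero refers to the value.}

\begin{proof}
\emph{Step 1: the reference function is a mixture.} Let $\calC\subset C^\ell(K;\rr^N)$ be the convex cone of finite sums \eqref{eq:Y} over allowed types with real parameters. Its elements with rational parameters are dense in it.

For $\alpha>0$ with $\sum_k\alpha_k=1$, let $\mathrm{Dir}_\alpha$ be the Dirichlet distribution. Then
\begin{equation}\label{eq:dir}
\int\chi_{j,v}(u)\,\mathrm{Dir}_\alpha(dv)=\exp\big((r-1)u_j-r\ip{\alpha}{u}\big).
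\end{equation}
Indeed, a vector $\Gamma$ of independent Gamma$(\alpha_k)$ variables is the product of $v\sim\mathrm{Dir}_\alpha$ and an independent standard exponential variable. Computing $\mathbb Ee^{-\ip{\Gamma}{\theta-\one}}$ in these two ways gives $\prod_k\theta_k^{-\alpha_k}=\mathbb E[1/\ip v\theta]$ for $\theta>0$. Take $\theta=e^{ru}$.

In setting (I), let $\bar\jmath$ be the other item in the genre of $j$, and define
\[
r\alpha^j=\Big(r-1+\frac\kappa2\Big)\e_j+\frac\kappa2\,\e_{\bar\jmath}+\frac{1-\kappa}N\,\one .
\]
The entries of $\alpha^j$ sum to $1$. They are positive because $2-2r<\kappa<1$, and this is where $r>1/2$ is used. Put $\pi_j=\mathrm{Dir}_{\alpha^j}$. In setting (II), let $\pi_j$ be $a^2$ times Lebesgue measure on $\mathcal B$. In both settings, $Y^0_j=\int\chi_{j,v}\,\pi_j(dv)$.

For bounded measurable functions $g_j$ and small $\delta$,
\begin{equation}\label{eq:tilt}
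\Big(\int\chi_{j,v}\,(1+\delta g_j(v))\,\pi_j(dv)\Big)_j\in\overline{\calC}.
\end{equation}
In setting (I) this follows by using types with $q=\e_j$, separately for each $j$. In setting (II), use the types with $q_j=(1+\delta g_j(v))a^2/v_j$.

\emph{Step 2: every direction is available.} Let $\mathcal L_j$ be the closure in $C^\ell(K)$ of the linear space $\{\int\chi_{j,v}\,g_j\,d\pi_j: g_j\text{ bounded}\}$. Concentrating $g_j$ shows that $\chi_{j,v}\in\mathcal L_j$ for $v$ in the support of $\pi_j$. The same then holds for every $v>0$. In (I) this follows by homogeneity. In (II), a continuous functional that annihilates $\mathcal L_j$ takes on $\chi_{j,v}$ a value that is analytic in $v$ and zero on $\mathcal B$, hence zero for all $v>0$; now apply the Hahn--Banach theorem.

Thus $\mathcal L_j$ contains all the functions \eqref{eq:dir}, and all their derivatives in $\alpha$ along $H$. So it contains a fixed exponential times every polynomial on $H$. Polynomials are dense, so $\mathcal L_j=C^\ell(K)$. With \eqref{eq:tilt}, this gives
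\begin{equation}\label{eq:tangent}
\operatorname{dist}(Y^0+\delta\Phi,\ \calC)=o(\delta)\qquad\text{for every }\Phi\in C^\ell(K;\rr^N).
\end{equation}
Taking $\Phi=Z$ proves Theorem~\ref{thm:approx}.

\emph{Step 3: exact derivatives.} Let $JY$ list the prescribed derivatives of $\Pi Y$ at the prescribed points. We regard $J$ as a map onto its finite-dimensional range. It is rational on rational elements of $\calC$, and on $Y^*:=Y^0+\delta Z$.

The point $JY^0$ is interior to the convex set $J\calC$. Otherwise a nonzero functional $\lambda$ satisfies $\lambda(JY)\ge\lambda(JY^0)$ on $\calC$, which contradicts \eqref{eq:tangent} for any $\Phi$ with $\lambda(J\Phi)<0$. Fix rational elements of $\calC$ whose images are the vertices of a simplex containing a ball about $JY^0$, of radius $2a_0>0$ say.

Choose a rational $Y'\in\calC$ with $\|Y'-Y^*\|=o(\delta)$, and a positive rational $\theta=o(\delta)$ with $|JY'-JY^*|\le a_0\theta$. For small $\delta$, the rational point
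\[
JY^*+\frac{1-\theta}{\theta}\,(JY^*-JY')
\]
lies in the simplex. It therefore equals $JY''$ for a rational convex combination $Y''$ of the fixed elements. Now $Y=(1-\theta)Y'+\theta Y''$ satisfies $JY=JY^*$ and $\|Y-Y^*\|=o(\delta)$.

\emph{Step 4: symmetry.} Average the population over the group generated by the swaps. Since $Y^*$ commutes with this group and the points are fixed by it, both conclusions of Step 3 persist.
\end{proof}

\section{The Counter Machine}\label{app:machine}

\subsection{Compiling the Program}

We keep three integers $n_0,n_1,n_2$, and represent counter $i\in\{1,2\}$ by $n_i-n_0$. The operation $\mathsf{double}(k)$ adds $1$ to $n_k$. The operation $\mathsf{compare}(i)$ branches on whether $n_i=n_0$ or $n_i>n_0$. To increment counter $i$ we double $i$, and to decrement it we double $0$ and $3-i$. After every instruction we double each of $0,1,2$.

An instruction thus takes at most six operations and raises every $n_k$ by $1$ or $2$. On input $n$ we start from $(m,m+n,m)$, where $m=m_0+n$ and $m_0\ge2$ is a large constant. During instruction number $l=0,1,\dots$ of the execution,
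\begin{equation}\label{eq:range}
m+l\le n_k\le2(m+l)\qquad(k=0,1,2).
\end{equation}

The level $L_k$ will be close to $2^{n_k}$ for $k\le2$, and $L_3$ is scratch space. Each state $\sigma$ has a vector $a^\sigma\in\mathbb Z^5$ of speeds for the levels. An operation consists of two states:
\begin{center}
\begin{tabular}{lll}
operation & first state & second state\\\hline
$\mathsf{double}(k)$ & $-\e_k+\e_3+\e_4$ & $2\e_k-\e_3+\e_4$\\
$\mathsf{compare}(i)$ & $-2\e_0-3\e_i+\e_3+\e_4$ & $2\e_0+3\e_i-\e_3+\e_4$
\end{tabular}
\end{center}
A state has an \emph{exit} $k$ for each $a^\sigma_k<0$, taken when $L_k$ reaches zero. The exits of a first state lead to the second state. For $\mathsf{compare}(i)$ the second state has two copies: exit $i$ leads to the copy for the branch $n_i=n_0$, and exit $0$ to the other. The exit of a second state leads to the next operation or to $\sigma_h$. We set $a^{\sigma_h}=(1,1,1,1,-1)$. State $1$ is the first state of the first operation. Whenever exit $k$ leads to a state $\sigma'$, we have $a^{\sigma'}_k>0$.

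With $(n_0,n_1,n_2)=(m,m+n,m)$, define
\[
\Sigma_n=\big\{|c-c^1|<0.3,\ \ \rho>0,\ \ L_4>3,\ \ 3<L_3<5,\ \ |2^{-n_k}L_k-1|<0.01\text{ for }k\le2\big\}.
\]

\subsection{The Vector Field}

On the cell $\{|c-c^\sigma|\le3,\ \|\xi\|_\infty\le2\}$ we prescribe the linear field
\begin{equation}\label{eq:linear}
\dot c=c^\sigma-c,\qquad\dot\xi_k=-a^\sigma_k\xi_k .
\end{equation}
On the unit ball about $P_\infty$ we prescribe $X(c,\xi)=P_\infty-(c,\xi)$.

For each exit $k\le3$ from $\sigma$ to $\sigma'$, choose a smooth embedded arc in the three-dimensional set where $\xi_k>0$, the other $\xi$-coordinates vanish, and $c_1>9$. It starts at $(c^\sigma,\e_k)$ and follows \eqref{eq:linear} until slightly past $\xi_k=2$. It then travels in $\{\xi_k>2\}$. Finally it joins an orbit of the linear field of $\sigma'$ with $|c-c^{\sigma'}|<1/4$, and follows it down to $\xi_k=e^{-4}$. Different arcs use different incoming orbits. In three dimensions, these finitely many arcs can be taken disjoint. For the exit of $\sigma_h$, use the segment from $(c^{\sigma_h},\e_4)$ to $(c^{\sigma_h},(M-\frac14)\e_4)$, parametrised to agree with the prescribed fields near the cell and the ball.

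On each arc, prescribe $X$ to be the velocity of the arc. Add all mirror images. The prescription is given on a compact set and extends smoothly near each of its points. A partition of unity extends it to $\rr^7$, and averaging over the reflections makes it symmetric. This defines $X$. Let $\calW_0=[8,M']\times[-M',M']^6$, with $M'$ so large that its interior contains the arcs, the ball, and the sets $\{|c-c^\sigma|\le1,\ \|\xi\|_\infty\le1\}$.

\subsection{One Transition}

Say that a run \emph{enters} state $\sigma$ at a time when $h:=|(c-c^\sigma,\nu)|<1/2$ and all $L_k>3$.

\inbox{lemma}{\label{lem:phase}
There are $\eta_0>0$, $\lambda_0\ge200$ and $C_1\ge5$ with the following property. Let an $\eta_0$-run of $X$ in $\calW_0$ enter $\sigma$ with levels $L$, and let $k^*$ be an exit. Put $a=a^\sigma$, $T=L_{k^*}/|a_{k^*}|$ and $L'=L+Ta$. Suppose that for some $\lambda\ge\lambda_0$,
\[
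\lambda\le T\le\lambda^3\qquad\text{and}\qquad L'_k\ge\lambda\ \text{ for all }k\ne k^*.
\]
If $\sigma\ne\sigma_h$, the run goes on to enter the state to which $k^*$ leads, with levels within $C_1$ of $L'$. Meanwhile its level $4$ stays above $L_4-C_1$. If $\sigma=\sigma_h$, the run comes within distance $1/2$ of $P_\infty$. In both cases it does not meet $\partial\calW_0^+$ on the way.}

\begin{proof}
Write $\eta=\eta_0\le1/100$, and start the clock at entry. Let $[0,s^*]$, with $s^*\le T+2$, be the longest interval on which $h\le1$, all $L_k(s)\ge0$, and $L_k(s)\ge\lambda/2$ whenever $a_k=0$. On this interval, $\Delta:=|z-P_\sigma|\le h+\sum_k|\xi_k|\le6$.

Condition (ii) of Definition~\ref{def:run} gives $|R|\le\eta\min\{1,\Delta\}$. It also gives $|R_{\xi_k}|\le\eta\Delta|\xi_k|$, by the mean value theorem in $\xi_k$. Hence
\begin{equation}\label{eq:local}
|\dot L_k-a_k|\le\eta\Delta+|f|/\uxi,\qquad \dot h\le-h+\eta\min\{1,\Delta\}+|f| .
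\end{equation}
In particular, $h(s)\le e^{-s}/2+2\eta<1$.

Next we bound $\int\Delta$. If $a_k>0$ then $L_k(s)\ge s/2-\eta$. If $a_k<0$ then $L_k(s)\ge(s^*-s)/2-\eta$. In both cases $\int|\xi_k|\le3$. If $a_k=0$ then $\int|\xi_k|\le(\lambda^3+2)e^{-\lambda/2}\le3$. Integrating the second inequality of \eqref{eq:local} gives $\int h\le\frac12+\eta(\int h+15)+\eta$. So $\int h\le1$ and $\int\Delta\le16$. The first inequality now yields
\[
|L_k(s)-L_k-a_ks|\le17\eta<1\qquad(0\le s\le s^*).
\]
Taking $k=k^*$ shows that $s^*<T+1$. For $k\ne k^*$, the function $L_k+a_ks$ exceeds $3$ at $s=0$ and at $s=T+1$, so $L_k(s)>2$. If $a_k=0$, then also $L_k(s)>\lambda-1$. The interval therefore ends because $L_{k^*}(s^*)=0$, and $|s^*-T|<1$.

At time $s^*$ the levels are within $4$ of $L'$, and $z$ is within $O(\eta+e^{-\lambda})$ of $(c^\sigma,\pm\e_{k^*},0)$. There are finitely many arcs, each of finite duration. By Gr\"onwall's inequality, $(c,\xi)$ follows the relevant arc or its mirror image to within $O(\eta+e^{-\lambda})$. Meanwhile $|\nu|$ grows by at most $2\eta$. For small $\eta_0$ and large $\lambda_0$, the run thus stays inside $\calW_0^+$ and arrives as claimed. Along the arc, tangency to the hyperplanes gives $|\dot L_k|\le O(1)+|f|/\uxi$, so each level changes by a bounded amount.
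\end{proof}

\subsection{Proof of Proposition~\ref{prop:machine}}

We show by induction that the run enters the first state of each successive operation with
\begin{equation}\label{eq:inv}
L_3\le C_1,\qquad |2^{-n_k}L_k-1|\le0.02\quad(k\le2).
\end{equation}
During instruction $l$ we apply Lemma~\ref{lem:phase} with $\lambda=2^{m+l}/10$. Take $m_0$ large. By \eqref{eq:range}, every duration below lies between $2\lambda$ and $2\cdot2^{2(m+l)}=200\lambda^2\le\lambda^3$. Levels with positive speed end above the duration, and levels with zero speed exceed $9\lambda$. So only a second decreasing level needs to be checked.

For $\mathsf{double}(k)$, the first state has $T=L_k$ and moves this amount into $L_3$. The second has duration $T+O(C_1)$. It returns $L_3$ to at most $C_1$ and sets level $k$ to $2T+O(C_1)$.

For $\mathsf{compare}(i)$ with $n_i=n_0$, take $k^*=i$ and $T=L_i/3$. Then
\[
L'_0=L_0-\tfrac23L_i\ge(0.98-0.68)\,2^{n_0}\ge\lambda .
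\]
If $n_i>n_0$, take $k^*=0$ and $T=L_0/2$. Then
\[
L'_i=L_i-\tfrac32L_0\ge(1.96-1.53)\,2^{n_0}\ge\lambda .
\]
So the correct branch is taken. The second state has duration $T+O(C_1)$. It restores $L_0$ and $L_i$ up to $O(C_1)$, and returns $L_3$ to at most $C_1$.

Each operation therefore changes each ratio $2^{-n_k}L_k$ by $O(C_12^{-m-l})$. Over the whole execution these changes sum to $O(C_12^{-m})$, which is below $0.01$ for large $m_0$. This closes the induction.

Every transition raises $L_4$ by at least $2\lambda-C_1\ge\lambda_0$, and $L_4$ never dips by more than $C_1$ on the way. If the program does not halt, then $L_4\to\infty$, that is, $\rho\to0$. If it halts, apply Lemma~\ref{lem:phase} to $\sigma_h$ with $\lambda=T=L_4$. The run comes within $1/2$ of $P_\infty$. In the unit ball about $P_\infty$,
\begin{equation}\label{eq:sink}
\frac d{ds}|z-P_\infty|\le-(1-\eta_0)\,|z-P_\infty|+|f| .
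\end{equation}
Since $\int|f|\le\eta_0$, the run stays in this ball and converges to $P_\infty$. \qed

\section{The Stochastic Market}\label{app:stoch}

\subsection{Proof of Proposition~\ref{prop:market}}

\paragraph{The drift.} Split a tangent vector to $H$ as $(W_1,W',W^\mu)$, according to $x_1$, $(x_2,\dots,x_7)$ and $\mu$. In the coordinates \eqref{eq:chart} it has components
\begin{equation}\label{eq:push}
\dot\rho=-W_1,\qquad\dot\zeta=(W'+W_1\zeta)/\rho,\qquad\dot\nu=(W^\mu+W_1\nu)/\rho .
\end{equation}
Write $V=(V^\zeta,V^\rho)$. Choose an integer $D>\deg V$ and a large integer $\Theta$, and put
\[
Z=\big(-\rho^DV^\rho,\ \ \rho^D(\rho V^\zeta+V^\rho\zeta),\ \ -\Theta\mu\big).
\]
This is a polynomial in $u-u^A$. It vanishes at $u^A$ and $u^B$, and it commutes with the swaps in genres $4,\dots,7$. The term $(\rho/M)^3V'(P_\infty)$ contributes only monomials of degree at least $D+3$. So the derivatives of $Z$ at $u^A$ are rational up to order $D+2$.

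Let $K$ contain $u^B$ and the unit neighbourhood of the image of $\calW^+$. Apply Lemma~\ref{lem:exact} with $\ell=D+5$, with order $D+2$ at $u^A$ and order $0$ at $u^B$. The drift $F=F^0+\delta(Z+E)$ vanishes at both points, so they are TOMEs. Taylor's formula with integral remainder gives $E=\rho^{D+3}\tilde E(z)$, where $\tilde E\to0$ in $C^2(\calW^+)$ as $\delta\to0$. By \eqref{eq:push}, in the coordinates $z$ we have $F=\delta\rho^D\big[(V,b)+R\big]$, where
\[
b=\rho^{-D}\Big(\frac{G(\rho\nu)}{\delta\rho}-\Theta\nu\Big)-\frac{V^\rho}{\rho}\,\nu,\qquad
(R^\zeta,R^\rho,R^\nu)=\rho^2\big(\tilde E'+\tilde E_1\zeta,\ -\rho\tilde E_1,\ \tilde E^\mu+\tilde E_1\nu\big).
\]
The quotient $V^\rho/\rho$ is a polynomial, and $\ip{\mu}{G(\mu)}\le0$. So condition (i) of Definition~\ref{def:run} holds once $\Theta$ is large in terms of $V$, $D$ and $\calW$. Condition (ii) holds for small $\delta$. Indeed, the factor $\rho^2$ deals with the points $P_\sigma$ and the hyperplane $\rho=0$, the swaps deal with the other hyperplanes, and $E(u^B)=0$.

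\paragraph{The noise.} Put $S^t=\sum_{t'>t}U^{t'}/t'$. Since $\sum_{t'>t}t'^{-2}\le1/t$, Azuma's inequality gives $\Pr[|S^t_j|>t^{-1/3}]\le2e^{-t^{1/3}/2}$. So, given the past at time $t_0$, the event
\begin{equation}\label{eq:good}
\mathcal E_{t_0}=\{\|S^t\|_\infty\le t^{-1/3}\text{ for all }t\ge t_0\}
\quad\text{fails with probability at most}\quad
\epsilon_{t_0}:=2N\sum_{t\ge t_0}e^{-t^{1/3}/2}.
\end{equation}
This is at most $\eta$ if $C$ is large. We work on $\mathcal E_{t_0}$.

By \eqref{eq:rma}, $\psi^t=\phi^t+S^t$ satisfies $\psi^{t+1}-\psi^t=(p(\phi^t)-\phi^t)/(t+1)$. Place $\psi^t$ at time $\tau=\sum_{t'\le t}1/t'$ and interpolate linearly. Let $\tau_0$ correspond to $t_0$. Near the image of $\calW^+$ we have $Y\to Y^0>0$ in $C^1$. Hence $p$ is Lipschitz there, and $\omega$ is bounded above and below, uniformly in small $\delta$. While the coordinates $z$ of $\psi$ remain in $\calW^+$,
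\[
\frac{d\psi}{d\tau}=p(\psi)-\psi+O(e^{-\tau/3}).
\]
Here and below, the implied constants do not depend on $K$, $\delta$ or $\beta$.

Change time by $ds=\delta\rho^D\omega\,d\tau$. By \eqref{eq:mean} and \eqref{eq:push}, $z$ solves the equation of Definition~\ref{def:run} with
\[
|f|\,ds=O(e^{-\tau/3}/\uxi)\,d\tau .
\]
Also $|z(0)-z^0|=O(t_0^{-1/3}/\beta)\le\eta\beta$ for large $C$, so $\uxi(0)\ge\beta/2$.

It remains to check condition (iii). Let $\Lambda\ge1$ bound all $|(V+R)_{\xi_k}/\xi_k|$ on $\calW^+$, uniformly in small $\delta$. Take $\delta$ so small that $ds/d\tau\le1/(12\Lambda)$. As long as $\int|f|/\uxi\le\eta$, we have
\begin{equation}\label{eq:floor}
\uxi(s)\ge\tfrac12\beta e^{-1-\Lambda s}\ge\tfrac12\beta e^{-1-(\tau-\tau_0)/12}.
\end{equation}
On the same interval it follows that
\[
\int\frac{|f|}{\uxi}\,ds=O(\beta^{-2})\int_{\tau_0}^\infty e^{(\tau-\tau_0)/6-\tau/3}\,d\tau=O(\beta^{-2}t_0^{-1/3})\le\frac\eta2
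\]
for large $C$. By continuity, the integral never reaches $\eta$, and \eqref{eq:floor} holds throughout.

Suppose that $z$ never meets $\partial\calW^+$. Then $s\to\infty$ as $\tau\to\infty$, because for bounded $s$ the first inequality in \eqref{eq:floor} would keep $ds/d\tau$ bounded below. So $z$ is an $\eta$-run. Since $\psi^t-\phi^t\to0$ and the steps tend to zero, the limit points agree. \qed

\subsection{Proof of Lemma~\ref{lem:urn}}

In setting (II) the reference urn is P\'olya's urn, whose limit is uniform on the simplex.

In setting (I), item $k\pm$ is chosen with probability proportional to $d_{k\pm}(d_{k+}d_{k-})^{-\kappa/2}$. Use these quantities as rates in continuous time, which makes the genres independent. The jump chain of a genre is a two-colour P\'olya urn. So the fraction $\theta_m$ of item $k+$, when the genre has $m$ purchases, converges to a uniform variable $\theta\in(0,1)$. Hence $x_k\to\frac12\log\frac\theta{1-\theta}$, which is almost surely nonzero.

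Given the jump chain, the holding times are independent exponentials with means $m^{\kappa-1}(\theta_m(1-\theta_m))^{\kappa/2}$. By Kolmogorov's strong law, the time to reach $m$ purchases is asymptotic to $m^\kappa(\theta(1-\theta))^{\kappa/2}/\kappa$, and hence to $(d_{k+}d_{k-})^{\kappa/2}/\kappa$. At a common time, the products $d_{k+}d_{k-}$ of all genres are therefore asymptotically equal. This says that $\mu\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use setting (I) for parts (a) and (b). The same proof in setting (II) gives (c).

\paragraph{Fixed data.} Put
\[
Q=\{\|c\|_\infty\le1,\ \ \beta_0\le|\xi_k|\le1\text{ for }k\le3,\ \ M/2\le\rho\le2M\},\qquad Q^+=Q\times\{|\nu|\le1/4\}.
\]
By Lemma~\ref{lem:urn} and \eqref{eq:chart}, we can choose $M$ large with $13e^{-M}\le\varepsilon$, then a small rational $\beta_0<1/2$, and then $t_1$, so that the following holds. At every time $t\ge t_1$, the reference urn lies in $Q^+$ with probability at least $1-\varepsilon/3$. Let $X,\calW_0,\eta_0$ be given by Proposition~\ref{prop:machine}.

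On any box, a smooth symmetric field that equals $X$ on $\calW_0$ is a $C^2$ limit of models. To see this, approximate it by a rational polynomial field. Correct the values and derivatives at the $P_\sigma$ by Hermite interpolation; the points and the target data are rational. Then average over the reflections. The resulting $V'(P_\infty)$ tends to $X(P_\infty)=0$.

Fix a model $V_0$ with $\|V_0-X\|_{C^2(\calW_0)}<\eta_0/8$. Call a model $V$ \emph{good} if $\|V-V_0\|_{C^2(\calW_0)}<\eta_0/4$. For such $V$, the difference $V-X$ can be absorbed into $R$. Thus an $(\eta_0/2)$-run of $V$ in $\calW_0$ is an $\eta_0$-run of $X$. By Proposition~\ref{prop:machine} and \eqref{eq:chart}, once such a run is in $\Sigma_n^+$, its shares converge to $\phi^{(n)}$.

\paragraph{Part (b).} Apply Proposition~\ref{prop:market} to $V_0$ and $\calW_0$ with $\eta=\min\{\eta_0/2,\varepsilon\}$, and fix one resulting market. Given $n$, find a rational share vector and a rational $\beta>0$ such that the closed $\beta$-ball about its coordinates lies in $\Sigma_n^+$. Scale it to an integer vector with total at least $C(\eta\beta^2)^{-3}$. These are the required initial counts.

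\paragraph{Part (a).} Put $s_0=\log10$. We first show that for each $n$ there is a good model whose time-$s_0$ flow maps $Q$ into $\Sigma_n$.

Take the point of $\Sigma_n$ with $c=(9.75,0)$, $\xi_3=\xi_4=e^{-4}$, and $\xi_k=\exp(-2^{n_k})$ for $k\le2$. Follow \eqref{eq:linear} backwards for time $s_0$. The orbit stays in the cell of state $1$ and reaches a point $P$ with $c_1=7.5$. This point lies in the convex open set $\Omega=\{c_1<8,\ \xi>0\}$. So the time-$s_0$ flow of $X$ maps a neighbourhood $O\subset\Omega$ of $P$ into $\Sigma_n$.

There is a diffeomorphism $\Psi$, compactly supported in $\Omega$, that maps $Q\cap\Omega$ into $O$. For instance, flow for a long time along the radial field towards $P$, cut off outside the convex hull of $P$ and $Q\cap\Omega$. Extend $\Psi$ symmetrically to the mirror images of $\Omega$, and by the identity elsewhere. The pull-back of $X$ by $\Psi$ is symmetric and equals $X$ on $\calW_0$. Its time-$s_0$ flow maps $Q$ into $\Psi^{-1}(\Sigma_n)=\Sigma_n$. Since $Q$ is compact and $\Sigma_n$ is open, any close enough model $V$ is as required.

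Next choose, in this order:
\begin{enumerate}[leftmargin=*]
\item a box $\calW\supset\calW_0$ containing the unit neighbourhood of the orbits of $V$ from $Q$ up to time $s_0$;
\item $\eta\le\min\{\eta_0/2,\varepsilon/3\}$ so small that, by Gr\"onwall's inequality, every $\eta$-run of $V$ in $\calW$ starting within $\eta$ of $Q^+$ lies in $\Sigma_n^+$ at time $s_0$;
\item $t_0\ge\max\{t_1,\,C(\eta\beta_0^2)^{-3}\}$;
\item a ball $K$, large enough for Proposition~\ref{prop:market}, that contains every state with at most $t_0$ purchases;
\item $\delta$ so small that Proposition~\ref{prop:market} applies, and that the laws of $\phi^{t_0}$ in $\calM_\delta$ and in the reference urn are within $\varepsilon/3$ in total variation.
\end{enumerate}
This order is legitimate because $C$ does not depend on $K$ or $\delta$. From the cold start, $\calM_\delta$ is in $Q^+$ at time $t_0$ with probability at least $1-2\varepsilon/3$. It then converges to $\phi^{(n)}$ with conditional probability at least $1-\varepsilon/3$.

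Finally, the construction is effective. The fixed data used above, namely $M,\beta_0,t_1,m_0,V_0,\calW_0,\eta_0$, can be given finite descriptions. Models can be enumerated. Being good, and mapping the compact set $Q$ into the open set $\Sigma_n$ at time $s_0$, can be confirmed by a finite numerical computation whenever they are true. So a search finds $V$. The constants in steps 1--5 and in the proof of Proposition~\ref{prop:market} come from bounds on derivatives of explicit functions over explicit compact sets, so they are computable. The requirements on $\delta$ and on the market are then a symmetry of its list of types, finitely many rational identities, and computable strict upper bounds on $\delta$ and on $\|Y-Y^0-\delta Z\|_{C^\ell(K)}/\delta$. A second search finds such a pair, and it terminates by Lemma~\ref{lem:exact}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Take $\varepsilon=0.01$.

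(i) Given $T$, the number $\Pr[\phi^T_B>1/2]$ can be computed to any accuracy. For the markets of Theorem~\ref{thm:main}(a), it would be at least $2/3$ if $n\in\HALT$ and at most $1/3$ otherwise.

(ii) Put $\hat c=c-c^{\sigma_h}$ and $\hat c^\perp=(-\hat c_2,\hat c_1)$. On the unit ball about $P_\infty$, replace the prescribed field by
\[
\dot{\hat c}=(1-16|\hat c|^2)\,\hat c+\hat c^\perp,\qquad\dot\xi=M\e_4-\xi .
\]
This still vanishes at $P_\infty$. It has the exponentially attracting periodic orbit $\{|\hat c|=1/4,\ \xi=M\e_4\}$. Bend the last arc so that it enters the ball along an orbit with $|\hat c|=1/4$. For small $\eta_0$, a halting run now stays in a thin tube about the periodic orbit and winds around it forever. The rest of the proof is unchanged. So with probability at least $0.99$ the shares fail to converge if $n\in\HALT$, and converge otherwise.

(iii) Use the market of Theorem~\ref{thm:main}(b), and let $\pi(d)$ be the probability of converging to $\phi^B$ from counts $d$. Let $O$ be the set of shares with $|z-P_\infty|<1/4$. Near $P_\infty$ we have $\rho\ge1$, so on $\mathcal E_t$ the noise satisfies $\int|f|=O(t^{-1/3})$ there. By \eqref{eq:sink}, there is $t_2$ such that for $t\ge t_2$ the events $\phi^t\in O$ and $\mathcal E_t$ together imply convergence to $\phi^B$. By \eqref{eq:good} and Fatou's lemma,
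\[
\pi(d)=\sup_{t\ge\max\{t_2,\|d\|_1\}}(1-\epsilon_t)\Pr\nolimits_d[\phi^t\in O].
\]
So $\pi(d)$ can be computably approximated from below, uniformly in $d$.

For each $t$, we have $\pi(\one)=\sum_{\|d\|_1=t}\Pr[d^t=d]\,\pi(d)$. The weights are computable, and positive for all positive count vectors $d$. If $\pi(\one)$ were computable, each $\pi(d)$ could therefore be approximated from above as well. By Theorem~\ref{thm:main}(b), this would decide $\HALT$. \qed

\section{Weak Feedback: Proof of Proposition~\ref{prop:easy}}

For $0<r<1$, an interior TOME $\phi^*$ exists~\cite[Theorem 2.3]{ZCX}. With normalised weights,
\[
p_j(\phi)\ge y_j(\phi)\ge a\phi_j^r,\qquad\text{where }a=\min_j\max_i\frac{w_iq_{ij}v_{ij}}{\sum_kv_{ik}} .
\]
Hence $\phi^*_j\ge a^{1/(1-r)}$. The increments of $(d^t_j)^{1-r}$ lie in $[0,1]$ and have conditional means at least $a(1-r)(2t)^{-r}$. Their conditional variances are at most these conditional means. By the strong law for martingales, $(d^t_j)^{1-r}$ is asymptotic to the sum of the conditional means. So $\liminf_t\phi^t_j>0$ almost surely.

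Put $\theta_j=\phi_j/\phi^*_j$ and $\mathsf R(\phi)=\max_j\theta_j/\min_j\theta_j$. Let $\pi_{ik}$ be the probability that type $i$ tries item $k$ at $\phi^*$, and let $\pi=\min_{i,k}\pi_{ik}$. The ratio $y_j(\phi)/y_j(\phi^*)$ is a convex combination, over $i$, of the numbers $\theta_j^r/\sum_k\pi_{ik}\theta_k^r$. These lie between $\mathsf R^{-r}$ and $\mathsf R^r/(1-\pi+\pi\mathsf R^r)$. Therefore
\[
\mathsf R(p(\phi))\le\varphi(\mathsf R(\phi)),\qquad\text{where }\varphi(\mathsf R)=\frac{\mathsf R^{2r}}{1-\pi+\pi\mathsf R^r}.
\]
The function $\varphi$ is continuous and increasing. Under either hypothesis, $\varphi(\mathsf R)<\mathsf R$ for $\mathsf R>1$. This proves uniqueness.

Almost surely, $\phi^t$ differs by $o(1)$ from the average of the earlier vectors $p(\phi^{t'})$. The sublevel sets of $\mathsf R$ are convex. So the finite number $\overline{\mathsf R}=\limsup_t\mathsf R(\phi^t)$ satisfies $\overline{\mathsf R}\le\varphi(\overline{\mathsf R})$. Hence $\overline{\mathsf R}=1$, and $\phi^t\to\phi^*$.

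To compute $\phi^*$, iterate $p$ from the uniform vector, where $\log\mathsf R\le\log(1/a)/(1-r)$. If $r<1/2$, each step multiplies $\log\mathsf R$ by at most $2r$, and rounding to $b'$ significant bits adds $O(2^{-b'})$. This gives polynomial time. If $r=1/2$, the lower bound on $\phi^*$ gives a computable positive lower bound on $\pi$, and hence a computable number of steps. \qed

\section{Robust Hardness: Proof of Theorem~\ref{thm:pspace}}

Fix a linear-space Turing machine that decides a PSPACE-complete language and stops with its answer in the first cell. Coding its cells in binary gives a map $\Phi$ on $\{\pm1\}^n$ in which each $\Phi_k$ depends on boundedly many bits. Under iteration from a given string, a designated bit is eventually constant, and finding its final value is PSPACE-hard.

\paragraph{A clocked system.} Extend each $\Phi_k$ multilinearly. Let $\varsigma:\rr\to[-1,1]$ be smooth, with $\varsigma(x)=\operatorname{sign}x$ for $|x|\ge1/2$. Let $\theta:\rr\to[0,1]$ be smooth, equal to $0$ below $1/4$ and to $1$ above $1/2$. Consider
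\begin{align*}
\dot c&=(1-|c|^2)\,c+\tfrac1{10}\,(-c_2,c_1),\\
\dot a'_k&=-a'_k+\theta(c_1)\,\Phi_k(\varsigma(a))+(1-\theta(c_1))\,\varsigma(a'_k),\\
\dot a_k&=-a_k+\theta(-c_1)\,\varsigma(a'_k)+(1-\theta(-c_1))\,\varsigma(a_k).
\end{align*}
Start with $c=(0,-1)$, and with $a$ and $a'$ equal to the given string. Allow errors of size at most a small constant $\eta_1$ in each initial value, and in each equation at all times.

All variables stay in $[-2,2]$, and $c$ rotates near the unit circle. The gates $\theta(c_1)$ and $\theta(-c_1)$ open alternately, never together, and each is fully open for at least $10$ time units per turn. While its gate is closed, a variable within $1/4$ of $\pm1$ stays there. While its gate is open, its inputs are held, so it moves to within $1/4$ of its new value. It stays there as the gate closes, since both of its targets then agree. If the new value equals the old one, it never leaves. Each turn of the clock thus applies $\Phi$ once, and the designated variable eventually stays within $1/4$ of the answer. The constant $\eta_1$ does not depend on $n$.

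\paragraph{The market.} Rename the variables $x_k$ and their right-hand sides $X_k$, and give each variable a genre. Each $X_k$ depends on a bounded set $\mathcal N_k\ni k$ of genres. Up to relabelling, the $X_k$ come from a finite list that does not depend on $n$.

For each $k$, apply Theorem~\ref{thm:approx} to the genres in $\mathcal N_k$. Take $K\supset\{\|x\|_\infty\le3,\ \|\mu\|_\infty\le1\}$, and let $Z$ have $x_k$-component $X_k$ and no other component. Use the same $\delta$ for all $k$. Give the resulting types zero visibility outside $\mathcal N_k$, and set their qualities to zero outside genre $k$. The market is the union of these populations. For fixed $\delta$ it has polynomial size, and its total weight $W$ is $O(n)$.

Let $t$ now count arrivals, starting from an offset $t_0$. Put $b=Wd/t$ and write $b_{k\pm}=e^{m_k\pm x_k}$. Let $\bar m_k$ be the mean of $m$ over $\mathcal N_k$. For $\|x\|_\infty\le3$ and $\|m\|_\infty\le1/2$,
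\[
\frac{y_{k\pm}(b)}{b_{k\pm}}=e^{-\bar m_k}\Big(e^{-\kappa(m_k-\bar m_k)}\pm\delta X_k+o(\delta)\Big),
\]
uniformly in $k$ and $n$. A $\gamma$-perturbation multiplies each $y_j$ by $1+O(\gamma)$, and so does a relative change of $O(\gamma)$ in the entries of $b$. Take $\gamma=\delta^2$.

The vector $b$ obeys \eqref{eq:rma} with $y$ in place of $p$ and with noise $WU^t$. Choose $t_0$ polynomial in $n$ so that $Wt_0^{-1/3}\le\gamma$ and $\epsilon_{t_0}\le0.01$. Choose initial counts that give $m=0$ and the required $x$, up to $O(\gamma)$. On the event \eqref{eq:good}, absorb the noise as in Appendix~\ref{app:stoch}. The resulting curve stays within $O(\gamma)$ of $b$, and its coordinates satisfy
\[
\frac{dm_k}{d\tau}=e^{-\kappa m_k-(1-\kappa)\bar m_k}-1+o(\delta),\qquad
\frac{dx_k}{d\tau}=\delta e^{-\bar m_k}X_k+o(\delta).
\]
If $|m_k|=\|m\|_\infty=\delta$, the first derivative points inwards with size at least $(2\kappa-1)\delta-o(\delta)>0$. So $\|m\|_\infty\le\delta$ at all times. In the time $\delta\tau$, the vector $x$ then follows the clocked system with errors $o(1)$.

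Fix $\delta$ so small that these errors are below $\eta_1$; this choice depends only on $r$. In the designated genre, $x_k$ eventually has the sign of the answer and $|x_k|\ge1/2$. The ratio of the two shares is then at least $e>2$. \qed

\end{document}
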